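# Regret of Simultaneous Online Gradient Descent for Bilevel Optimization: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Online bilevel optimization (OBO) asks a learner to follow an outer and an inner objective that both change over time. The main theorem of Nazari, Hou, Tarzanagh, Shen and Michailidis asserts that their algorithm SOGD has local regret $\mathcal O(T^{1/3}(\sigma^2+\Delta_T)+T^{2/3}\Psi_T)$. We show that the theorem is false as stated: on a noiseless scalar problem where this bound is $\mathcal O(T^{5/6})$, the regret is linear. We then give a short proof of the same bound, for the same algorithm and assumptions, with larger momentum parameters and batches of size $T^{1/3}$. Neither change suffices alone, and no algorithm attains the bound with batches of smaller order. For the original parameters, the same proof gives a corrected bound whose drift exponent is sharp. The argument uses one summation lemma and no potential function.

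## 1 Introduction

In bilevel optimization (BO), a leader's loss is evaluated at the best response of a follower. In the online version [2, 3], round $t$ brings a new pair $(f_t,g_t)$, and the leader faces

$$
\min_{x\in\mathcal X}\ F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\arg\min_{y\in\mathbb R^{d_2}}g_t(x,y). \tag{OBO}
$$

Nazari et al. [1] proposed Simultaneous Online Gradient Descent (SOGD) for the stochastic form of this problem. Their main result, [1, Theorem 2.6], states that its local regret is $\mathcal O(\Gamma_T)$, where

$$
\Gamma_T:=T^{1/3}(\sigma^2+M+\Delta_T)+T^{2/3}\Psi_T. \tag{1}
$$

Here $\sigma^2$ is the oracle variance, and $\Delta_T,\Psi_T$ measure how much the problem changes. The constant $M$ bounds $|F_t|$ and is hidden in the $\mathcal O(\cdot)$ of [1]. The argument in [1] combines twelve lemmas through a potential with five weights.

That statement is false, so we cannot prove it with its original parameters. Table 1 lists what holds in its place.

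| Result | Algorithm | Momentum parameters | Batch size | Local regret bound |
|---|---|---|---|---|
| [1, Theorem 2.6] | SOGD | $\asymp t^{-2/3}$ | $1$ | $\Gamma_T$ (refuted by Theorem 3.1) |
| Theorem 2.5(a) | SOGD | $\asymp t^{-1/3}$ | $\lceil T^{1/3}\rceil$ | $\Gamma_T$ |
| Theorem 2.5(b) | SOGD | $\asymp t^{-2/3}$ | $1$ | $\Gamma_T+T^{4/3}\Psi'_T$ |
| Theorem 2.5(c) | SOGD with one index changed | $\asymp t^{-2/3}$ | $1$ | $\Gamma_T+T^{2/3}\Psi''_T$ |

*Table 1: Claimed and proved bounds. The quantities $\Psi'_T$ and $\Psi''_T$ are defined in (4). The last row needs a stronger oracle.*

**Our Contributions.**

- **A short proof of the regret bound.** We measure each error by its mean-square norm over all rounds. These norms obey a few linear inequalities, which close after two absorptions. One tracking lemma treats both the inner variable and the linear system, and one computation treats all three momentum estimators.
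- **A counterexample.** With the parameters of [1], the search directions lag behind a drifting objective. This causes linear regret whatever constants and batch size are chosen (Theorem 3.1).
- **The batch size that the bound requires.** Any algorithm that guarantees $\mathcal O(\Gamma_T)$ uniformly over feasible sets needs $\Omega(T^{1/3})$ samples per round (Theorem 3.2). This matches Theorem 2.5(a).

## 2 Stochastic OBO with First- and Inner Second-Order Oracles

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\Pi$ for Euclidean projection. The set $\mathcal X\subset\mathbb R^{d_1}$ is closed and convex, and $\mathcal Z_p:=\{v\in\mathbb R^{d_2}:\|v\|\le p\}$. We put $z=(x,y)$ and $u=(x,y,v)\in\mathcal U:=\mathcal X\times\mathbb R^{d_2}\times\mathcal Z_p$.

**Stochastic OBO Setting.** The functions $f_t=\mathbb E f_t(\cdot\,;\xi_t)$ and $g_t=\mathbb E g_t(\cdot\,;\zeta_t)$ are fixed in advance. Given step sizes $\alpha_t$, the bilevel local regret is

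$$
\text{BL-Reg}_T:=\sum_{t=1}^T\mathbb E\|\mathcal P_t(x_t;\nabla F_t(x_t))\|^2,\qquad
\mathcal P_t(x;d):=\frac{x-\Pi_{\mathcal X}[x-\alpha_td]}{\alpha_t}.
$$

As in [6], we collect the three ideal directions into one field $h_t=(h_t^x,h_t^y,h_t^v)$:

$$
h_t^x(u):=\nabla_xf_t(z)+\nabla^2_{xy}g_t(z)v,\qquad
h_t^y(u):=\nabla_yg_t(z),\qquad
h_t^v(u):=\nabla_yf_t(z)+\nabla^2_yg_t(z)v.
$$

Let $v_t^\sharp(z)$ solve $h_t^v(z,v)=0$, and let $v_t^*(x):=v_t^\sharp(x,y_t^*(x))$. Implicit differentiation gives

$$
\nabla F_t(x)=h_t^x\big(x,y_t^*(x),v_t^*(x)\big). \tag{2}
$$

In round $t$ the learner draws a fresh batch $\mathcal B_t$ of $b$ independent copies of $(\xi_t,\zeta_t)$. We write $h_t(u;\mathcal B)$ for the batch average of the sampled field, and $N_t(u;\mathcal B):=h_t(u;\mathcal B)-h_t(u)$ for its noise.

**Algorithm 1 (SOGD [1]).** Start from $u_1\in\mathcal U$ and $d_1=h_1(u_1;\mathcal B_1)$. For $t=1,2,\dots$:

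**S1.** Update the variables:

$$
x_{t+1}=\Pi_{\mathcal X}[x_t-\alpha_td_t^x],\qquad y_{t+1}=y_t-\beta_td_t^y,\qquad v_{t+1}=\Pi_{\mathcal Z_p}[v_t-\delta_td_t^v].
$$

**S2.** With $(q_t^x,q_t^y,q_t^v):=(\eta_{t+1},\gamma_{t+1},\lambda_{t+1})$, update each direction $j\in\{x,y,v\}$:

$$
d_{t+1}^j=h_{t+1}^j(u_{t+1};\mathcal B_{t+1})+(1-q_t^j)\big(d_t^j-h_{t+1}^j(u_t;\mathcal B_{t+1})\big). \tag{3}
$$

As in [1, Appendix C], the last term is evaluated at the whole previous triple $u_t$. The assumptions are those of [1].

**Assumption 2.1.** Each $g_t$ is $C^2$, and each $g_t(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 2.2.** For every sample, the maps $f_t(\cdot\,;\xi)$, $\nabla f_t(\cdot\,;\xi)$, $\nabla g_t(\cdot\,;\zeta)$ and $\nabla^2g_t(\cdot\,;\zeta)$ are Lipschitz on $\mathcal X\times\mathbb R^{d_2}$, with constants $\ell_{f,0}$, $\ell_{f,1}$, $\ell_{g,1}$ and $\ell_{g,2}$.

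**Assumption 2.3.** $|F_t|\le M$ on $\mathcal X$.

**Assumption 2.4.** The one-sample estimates of $\nabla_xf_t$, $\nabla_yf_t$, $\nabla_yg_t$, $\nabla_y^2g_t$ and $\nabla^2_{xy}g_t$ are unbiased. Their variances have uniform bounds whose sum is $\sigma^2$.

The regularities are also those of [1], with an expectation in $G_T$ because the iterates are random:

$$
\begin{aligned}
V_T&:=\sum_{t=2}^T\sup_x|F_t(x)-F_{t-1}(x)|,\qquad
H_{2,T}:=\sum_{t=2}^T\sup_x\|y_t^*(x)-y_{t-1}^*(x)\|^2,\\
D_T&:=\sum_{t=2}^T\Big(\sup_z\|\nabla_x(f_t-f_{t-1})(z)\|^2+\sup_z\|\nabla_y(f_t-f_{t-1})(z)\|^2\Big),\\
G_T&:=\sum_{t=2}^T\ \sum_{\mathsf D\in\{\nabla_y,\nabla_y^2,\nabla^2_{xy}\}}\mathbb E\|\mathsf D(g_t-g_{t-1})(z_t)\|^2,\\
E_1&:=\|y_1-y_1^*(x_1)\|^2+\|v_1-v_1^*(x_1)\|^2,\\
\Delta_T&:=E_1+V_T,\qquad \Psi_T:=H_{2,T}+G_T+D_T.
\end{aligned}
$$

Parts (b) and (c) below also use the drift of the field and the drift of the noise, respectively:

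$$
\Psi'_T:=\sum_{t<T}\mathbb E\|(h_{t+1}-h_t)(u_t)\|^2,\qquad
\Psi''_T:=\sum_{t<T}\mathbb E\|(N_{t+1}-N_t)(u_{t+1};\mathcal B_{t+1})\|^2. \tag{4}
$$

**Theorem 2.5.** *Suppose Assumptions 2.1–2.4 hold and $p\ge\ell_{f,0}/\mu_g$. There is a constant $c_0$, depending only on $\mu_g$, $p$ and the Lipschitz constants, with the following property. Choose any*

$$
c_\beta,c_\delta\ge c_0,\qquad c_\eta,c_\gamma,c_\lambda\ge c_0c_\beta^2c_\delta^2,\qquad c\ge\max\{c_\eta,c_\gamma,c_\lambda\}^3, \tag{5}
$$

*and run Algorithm 1 with*

$$
\alpha_t=(c+t)^{-1/3},\quad \beta_t=c_\beta\alpha_t,\quad \delta_t=c_\delta\alpha_t,\quad
(\eta_{t+1},\gamma_{t+1},\lambda_{t+1})=(c_\eta,c_\gamma,c_\lambda)\,\alpha_t^k. \tag{6}
$$

*(a) If $k=1$ and $b=\lceil T^{1/3}\rceil$, then*

$$
\text{BL-Reg}_T=\mathcal O(\Gamma_T)=\mathcal O\big(T^{1/3}(\sigma^2+M+\Delta_T)+T^{2/3}\Psi_T\big).
$$

*(b) If $k=2$ and $b=1$, as in [1], then $\text{BL-Reg}_T=\mathcal O(\Gamma_T+T^{4/3}\Psi'_T)$.*

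*(c) Let $k=2$ and $b=1$. Suppose that the law of the samples does not depend on $t$, and replace $h^j_{t+1}(u_t;\mathcal B_{t+1})$ in (3) by $h^j_t(u_t;\mathcal B_{t+1})$. Then $\text{BL-Reg}_T=\mathcal O(\Gamma_T+T^{2/3}\Psi''_T)$.*

*The hidden constants depend only on $\mu_g$, $p$, the Lipschitz constants and the constants in (5).*

**Remark 2.6 (When one sample suffices).** Part (c) requires evaluating the previous loss on the current sample. It gives exactly the bound (1) when the noise $N_t$ does not depend on $t$. It also gives (1) if $G_T$ and $D_T$ are defined by mean-square differences of the sampled losses, since then $\Psi''_T\le(1+p^2)(G_T+D_T)$.

**Remark 2.7 (Constants and logarithms).** We use the thresholds (5) in place of the closed-form constants of [1]. The condition on $p$ is implicit in [1], whose proof uses $v_t^*(x_t)\in\mathcal Z_p$. That proof ends with a term $\sigma^2T^{1/3}\log(T+1)$, whereas no logarithm arises here.

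## 3 Lower Bounds for Stochastic OBO

Both results concern the case $d_1=d_2=1$, $g_t(x,y)=y^2/2$ and $y_1=v_1=0$, with $f_t$ independent of $y$. In this case $E_1=H_{2,T}=G_T=0$.

**Theorem 3.1.** *Let $\mathcal X=[-1,1]$ and $f_t(x,y)=\frac12(x-\theta_t)^2$ with $|\theta_t|\le1$, and let the oracles be exact. Run Algorithm 1 with (6) and $k=2$, for any positive constants $c,c_\beta,c_\delta,c_\eta,c_\gamma,c_\lambda$ and any batch size.*

*(a) For $\theta_t=\sin\sqrt t$, we have $\Gamma_T=\mathcal O(T^{5/6})$, but $\text{BL-Reg}_T\ge T/2-\mathcal O(T^{5/6})$.*

*(b) For each large $T$ there is a sequence $(\theta_t)$ with $\Gamma_T=\mathcal O(T^{2/3})$, $\Psi'_T=\mathcal O(T^{-1/3})$ and $\text{BL-Reg}_T\ge T/4$.*

These instances satisfy Assumptions 2.1–2.4 with $\mu_g=\ell_{f,1}=\ell_{g,1}=1$, $\ell_{f,0}=M=2$ and $\ell_{g,2}=\sigma=0$. Thus (a) refutes [1, Theorem 2.6]. Part (b) shows that the exponent $4/3$ in Theorem 2.5(b) cannot be lowered.

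**Theorem 3.2.** *Let $T\ge8$ and $1\le b\le T^{1/3}$. There are an interval $\mathcal X$, depending on $T$ and $b$, and a finite family of instances with the following properties. Each satisfies Assumptions 2.1–2.4 with absolute constants and has $\Gamma_T\le7T^{1/3}$. For any $\alpha_t\in(0,1]$, every algorithm that receives $b$ samples per round has*

$$
\text{BL-Reg}_T\ge\tfrac1{64}\sqrt{T/b}
$$

*on at least one of them.*

A guarantee of $\mathcal O(\Gamma_T)$ whose constant does not depend on $\mathcal X$ therefore forces $b=\Omega(T^{1/3})$.

**Remark 3.3 (Where the original proof fails).** Put $e_t:=d_t-h_t(u_t)$. Lemmas C.2, C.6 and C.9 of [1] write each block as $e_{t+1}=(1-q_t)e_t+r_t$ and expand the expected square without a cross term. However, $r_t$ has conditional mean $(1-q_t)(h_t-h_{t+1})(u_t)$. This vanishes in offline problems, but not in online ones. The two parts of Lemma B.1 show what the difference costs.

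## 4 Conclusion

SOGD attains the regret bound announced in [1] with momentum parameters of order $t^{-1/3}$ and batches of size $T^{1/3}$. With the original parameters, drift costs a factor $T^{4/3}$. We have treated only the first-order theorem of [1] and make no claim about its zeroth-order counterpart.

## A Related Work

**OBO.** The first analyses [2, 3] used window-averaged local regret. Jia, Wang and Chen [4] obtain optimal unsmoothed regret with exact oracles. They also analyze noiseless SOGD, starting from an inequality in the proof of [1]. Jia and Chen [5] use (1) as a benchmark and handle noise by increasing the batch size. We know of no independent proof of [1, Theorem 2.6], and of no earlier counterexample.

**Single-Loop BO.** The joint update of $(x,y,v)$ comes from [6], and (3) is the STORM estimator [7]. The proof in [1] adapts the offline potential argument of [8]. Chu et al. [9] separate the estimator from the bilevel dynamics, as we do, and then combine the two through a Lyapunov function. The Lipschitz estimates of Lemma B.2 and the descent step of Lemma C.2 are standard [13, 14].

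**Small-Gain Arguments.** Bounding norms of whole trajectories by one another is the small-gain method of control theory. It was applied to actor-critic methods in [10] and to strongly convex BO in [11]. Dividing by the step size before summing, with the help of bounded function values, is also used in [12].

**Lower Bounds under Drift.** Guan et al. [16] bound unsmoothed local regret from below when one gradient is observed per round. Theorem 3.2 allows unlimited queries to each sampled function, as is needed to cover (3). Its proof adapts the random-block construction of [15]. The harm that momentum can do under drift is studied for momentum SGD in [17].

## B Preliminary Lemmas and Notation

For a sequence $w=(w_t)$ of random vectors, define

$$
\|w\|_T:=\Big(\sum_{t=1}^T\mathbb E\|w_t\|^2\Big)^{1/2},\qquad \partial w_t:=\frac{w_{t+1}-w_t}{\alpha_t}.
$$

The triangle inequality holds for $\|\cdot\|_T$. Quotients of sequences are taken termwise. We let round $T+1$ repeat the losses and sample law of round $T$.

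In Appendices B and C, the letter $C$ denotes constants that depend only on $\mu_g$, $p$ and the Lipschitz constants. In particular, **$C$ does not depend on $c_0$ or on the constants in (5)**.

**Lemma B.1.** *Let $q_t=a\alpha_t^k\le1$ with $a\ge2$ and $k\in\{1,2\}$. Let $r_t,n_t$ be square-integrable.*

*(i) If $\|r_{t+1}\|\le(1-q_t)\|r_t\|+\|n_t\|$ for $t<T$, then*

$$
\|r\|_T^2\le2\,\mathbb E\|r_1\|^2/q_1+2\|n/q\|_T^2.
$$

*(ii) If $r_{t+1}=(1-q_t)r_t+n_t$ and $\mathbb E\langle r_t,n_t\rangle=0$ for $t<T$, then*

$$
\|r\|_T^2\le2\,\mathbb E\|r_1\|^2/q_1+2\|n/\sqrt q\|_T^2.
$$

*Proof.* Put $A_t:=\mathbb E\|r_t\|^2$ for $t\le T$, and $A_{T+1}:=0$. Then $A_{t+1}\le(1-q_t)A_t+q_tK_t$. In case (i) this holds with $K_t=\mathbb E\|n_t\|^2/q_t^2$, by convexity of the square. In case (ii) it holds with $K_t=\mathbb E\|n_t\|^2/q_t$.

The increments of $1/q_t=(c+t)^{k/3}/a$ are at most $1/2$. Summation by parts therefore gives

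$$
\sum_{t=1}^TA_t\le\sum_{t=1}^T\frac{A_t-A_{t+1}}{q_t}+\sum_{t=1}^TK_t\le\frac{A_1}{q_1}+\frac12\sum_{t=1}^TA_t+\sum_{t=1}^TK_t.\qquad\square
$$

Set $L:=\ell_{f,1}+\ell_{g,1}+p\ell_{g,2}$, $\kappa:=L/\mu_g\ge1$ and $L_F:=4\kappa^2L$. Recall that a $\mu_g$-strongly convex function $\varphi$ on $\mathbb R^{d_2}$ with minimizer $\bar w$ satisfies

$$
\mu_g\|w-\bar w\|\le\|\nabla\varphi(w)\|. \tag{7}
$$

**Lemma B.2.** *Under the assumptions of Theorem 2.5:*

*(i) Each block $h_t^j(\cdot\,;\mathcal B)$ and $h_t^j$ is $L$-Lipschitz on $\mathcal U$, and $\mathbb E\|N_t^j(u;\mathcal B_t)\|^2\le(1+p^2)\sigma^2/b$.*

*(ii) We have $\|v_t^\sharp\|\le p$, and $y_t^*$ and $v_t^\sharp$ are $\kappa$-Lipschitz.*

*(iii) The map $z\mapsto h_t^x(z,v_t^\sharp(z))$ is $2\kappa L$-Lipschitz, and $\nabla F_t$ is $L_F$-Lipschitz.*

*Proof.* Part (i) follows from Assumptions 2.2 and 2.4, since $\|v\|\le p$ and the sampled second derivatives of $g_t$ have norm at most $\ell_{g,1}$.

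For (ii), first note that $\|v_t^\sharp\|\le\ell_{f,0}/\mu_g\le p$. Since $h_t^v(z,v_t^\sharp(z))=0$, inequality (7) and part (i) give

$$
\mu_g\|v_t^\sharp(z)-v_t^\sharp(z')\|\le\|h_t^v(z',v_t^\sharp(z))\|\le L\|z-z'\|.
$$

The same argument with $h_t^y$ applies to $y_t^*$. Part (iii) follows from (2) by composition. $\square$

All the drift in round $t$ is collected in

$$
\omega_t:=\sup_x\|y_{t+1}^*(x)-y_t^*(x)\|+\sup_{v\in\mathcal Z_p}\|(h_{t+1}-h_t)(z_{t+1},v)\|.
$$

By Cauchy–Schwarz, $\|\omega\|_T^2\le2(1+p^2)\Psi_T$. Hence

$$
\|\omega/\alpha\|_T\le CR,\qquad\text{where}\quad R^2:=\frac{M+\Delta_T}{\alpha_T}+\frac{\Psi_T}{\alpha_T^2}=\mathcal O(\Gamma_T). \tag{8}
$$

We may assume $R<\infty$. Lemma B.2(i) and induction show that all iterates and directions are square-integrable. The terms that we absorb below are therefore finite.

## C Proof of Regret Bounds for SOGD

**Proof Roadmap.** Lemma C.1 bounds the error of gradient descent on a moving strongly convex function, and Lemma C.2 bounds the speed of $x_t$. Together they give Proposition C.3, which controls the regret and the speed $\partial u$ by the estimation error $e_t=d_t-h_t(u_t)$. Lemma C.4 controls $e$ in turn by a small multiple of $\partial u$, plus noise and drift.

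We take $c_0\ge\max\{2,\,2/\mu_g,\,2L_F\}$ and enlarge it twice below. By (5), $\alpha_t,\beta_t,\delta_t\le1/c_0$ and $q_t^j<1$.

### C.1 Bounds on the Inner and System Variables

**Lemma C.1.** *Let $\varphi_t$ be possibly random $C^2$ functions on $\mathbb R^{d_2}$ with $\mu_gI\preceq\nabla^2\varphi_t\preceq LI$, whose minimizers $\bar w_t$ lie in a closed convex set $\mathcal W$. Let $w_1\in\mathcal W$ and $\bar w_1$ be deterministic, and let*

$$
w_{t+1}=\Pi_{\mathcal W}\big[w_t-a\alpha_t(\nabla\varphi_t(w_t)+\nu_t)\big],
$$

*where $a\mu_g\ge2$ and $a\alpha_t\le1/L$. Then, for square-integrable $\nu_t$ and $\bar w_t$,*

$$
Q_w:=\|w-\bar w\|_T+\frac{\|\partial w\|_T}{a}\le C\Big(\frac{\|w_1-\bar w_1\|}{\sqrt{\alpha_1}}+\|\nu\|_T+\frac{\|\partial\bar w\|_T}{a}\Big).
$$

*Proof.* Put $q_t:=a\mu_g\alpha_t$. The map $w\mapsto w-a\alpha_t\nabla\varphi_t(w)$ fixes $\bar w_t$, and its Jacobian has norm at most $1-q_t$. Since projection is nonexpansive,

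$$
\|w_{t+1}-\bar w_{t+1}\|\le(1-q_t)\|w_t-\bar w_t\|+a\alpha_t\|\nu_t\|+\alpha_t\|\partial\bar w_t\|.
$$

Lemma B.1(i) now bounds $\|w-\bar w\|_T$. For the other term of $Q_w$, use $\|\partial w_t\|/a\le L\|w_t-\bar w_t\|+\|\nu_t\|$. $\square$

### C.2 Bounds on the Outer Variable and the Regret

**Lemma C.2.** *With $\varepsilon_t:=d_t^x-\nabla F_t(x_t)$, we have*

$$
\|\partial x\|_T\le3R+2\|\varepsilon\|_T,\qquad \text{BL-Reg}_T^{1/2}\le\|\partial x\|_T+\|\varepsilon\|_T.
$$

*Proof.* The optimality condition of the projection gives $\langle d_t^x,\partial x_t\rangle\le-\|\partial x_t\|^2$. Since $L_F\alpha_t\le1/2$,

$$
\frac{F_t(x_{t+1})-F_t(x_t)}{\alpha_t}\le\langle d_t^x-\varepsilon_t,\partial x_t\rangle+\tfrac14\|\partial x_t\|^2\le-\tfrac14\|\partial x_t\|^2+\tfrac12\|\varepsilon_t\|^2.
$$

The numbers $A_t:=F_t(x_t)+M$ lie in $[0,2M]$, and $1/\alpha_t$ is increasing. Summation by parts gives

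$$
\sum_{t=1}^T\frac{F_t(x_t)-F_t(x_{t+1})}{\alpha_t}\le\sum_{t=1}^T\frac{A_t-A_{t+1}}{\alpha_t}+\frac{V_T}{\alpha_T}\le\frac{2M+V_T}{\alpha_T}\le2R^2.
$$

Thus $\|\partial x\|_T^2\le8R^2+2\|\varepsilon\|_T^2$, which implies the first claim. The second holds because $\partial x_t=-\mathcal P_t(x_t;d_t^x)$ and $\mathcal P_t(x_t;\cdot)$ is $1$-Lipschitz. $\square$

**Proposition C.3.** *If $c_0$ is large enough, then for any square-integrable directions $d_t$, the updates S1 satisfy*

$$
\text{BL-Reg}_T^{1/2}+\|\partial u\|_T\le Cc_\beta c_\delta\,(R+\|e\|_T).
$$

*Proof.* Write $J:=R+\|e\|_T$ and $S:=\|\partial x\|_T$.

*The inner variable.* Apply Lemma C.1 with $\varphi_t=g_t(x_t,\cdot)$, $a=c_\beta$ and $\nu=e^y$. The minimizer $\bar y_t=y_t^*(x_t)$ satisfies $\|\partial\bar y_t\|\le\kappa\|\partial x_t\|+\omega_t/\alpha_t$. By (8),

$$
Q_y\le C(J+S/c_\beta). \tag{9}
$$

*The system variable.* Apply Lemma C.1 to the quadratic with gradient $h_t^v(z_t,\cdot)$, with $a=c_\delta$ and $\nu=e^v$. Its minimizer is $\bar v_t=v_t^\sharp(z_t)\in\mathcal Z_p$, and $\|v_1-\bar v_1\|\le(1+\kappa)\sqrt{E_1}$. By (7),

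$$
\mu_g\|\bar v_{t+1}-\bar v_t\|\le\|h_{t+1}^v(z_{t+1},\bar v_t)-h_t^v(z_t,\bar v_t)\|\le\omega_t+L\alpha_t\|\partial z_t\|.
$$

By (9), $\|\partial z\|_T\le S+c_\beta Q_y\le C(c_\beta J+S)$. Therefore

$$
Q_v\le C(c_\beta J+S/c_\delta). \tag{10}
$$

*The outer variable.* By (2) and Lemma B.2,

$$
\|\varepsilon_t\|\le\|e_t\|+L\|v_t-\bar v_t\|+2\kappa L\|y_t-\bar y_t\|.
$$

So (9) and (10) give $\|\varepsilon\|_T\le C(c_\beta J+S/c_0)$. Take $c_0\ge4C$ for this $C$. Lemma C.2 then gives $S\le3R+2Cc_\beta J+S/2$.

After absorbing $S/2$, we find that $S$, $\|\varepsilon\|_T$ and $\text{BL-Reg}_T^{1/2}$ are each at most $Cc_\beta J$. Finally,

$$
\|\partial u\|_T\le S+c_\beta Q_y+c_\delta Q_v\le Cc_\beta c_\delta J.\qquad\square
$$

### C.3 Bounds on the Estimation Error

The part of $e_t$ caused by drift is the *lag* $\Lambda_t$, defined blockwise by

$$
\Lambda_1^j:=0,\qquad\Lambda_{t+1}^j:=(1-q_t^j)\big(\Lambda_t^j+(h_t^j-h_{t+1}^j)(u_t)\big). \tag{11}
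$$

Let $c_*:=\min\{c_\eta,c_\gamma,c_\lambda\}$.

**Lemma C.4.** *In cases (a) and (b) of Theorem 2.5,*

$$
\|e-\Lambda\|_T\le Cc_*^{-1/2}\|\partial u\|_T+\mathcal O(\sigma T^{1/6}).
$$

*Proof.* Fix a block and omit its superscript. Put $r_t:=e_t-\Lambda_t$. By (3) and (11), $r_{t+1}=(1-q_t)r_t+n_t$, where

$$
n_t:=q_tN_{t+1}(u_t)+\big[N_{t+1}(u_{t+1})-N_{t+1}(u_t)\big] \tag{12}
$$

and the noise is evaluated on $\mathcal B_{t+1}$.

The variables $u_t$, $u_{t+1}$ and $r_t$ are determined by $\mathcal B_1,\dots,\mathcal B_t$. Given these batches, $n_t$ has mean zero, so $\mathbb E\langle r_t,n_t\rangle=0$. The bracket in (12) is the centered version of a vector of norm at most $L\alpha_t\|\partial u_t\|$. Since $q_t\ge c_*\alpha_t^2$,

$$
\frac{\mathbb E\|n_t\|^2}{q_t}\le C\,\frac{q_t\sigma^2}{b}+\frac{2L^2}{c_*}\,\mathbb E\|\partial u_t\|^2.
$$

In both cases $b^{-1}\sum_{t\le T}q_t=\mathcal O(T^{1-k/3}/b)=\mathcal O(T^{1/3})$. Also $\mathbb E\|r_1\|^2/q_1=\mathcal O(\sigma^2)$. Apply Lemma B.1(ii) and add the three blocks. $\square$

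### C.4 Proof of Theorem 2.5

Let $\widetilde\Gamma_T$ be the bound asserted in the case at hand. It suffices to show that

$$
\|e\|_T\le Cc_*^{-1/2}\|\partial u\|_T+\mathcal O(\widetilde\Gamma_T^{1/2}). \tag{13}
$$

Indeed, $c_\beta c_\delta c_*^{-1/2}\le c_0^{-1/2}$ by (5). Proposition C.3, (8) and (13) then give

$$
\text{BL-Reg}_T^{1/2}+\|\partial u\|_T\le Cc_0^{-1/2}\|\partial u\|_T+\mathcal O(\widetilde\Gamma_T^{1/2}).
$$

For $c_0\ge C^2$ the first term on the right is absorbed, and the theorem follows.

**Case (a).** Moving the argument from $u_t$ to $u_{t+1}$ gives

$$
\|(h_t^j-h_{t+1}^j)(u_t)\|\le\omega_t+2L\alpha_t\|\partial u_t\|.
$$

Here $q_t^j\ge c_*\alpha_t$. Lemma B.1(i), applied to (11), and (8) give $\|\Lambda\|_T\le C(R+\|\partial u\|_T)/c_*$. With Lemma C.4, this proves (13).

**Case (b).** Here $q_t^j\ge\alpha_T^2$. Lemma B.1(i) gives $\|\Lambda\|_T^2\le2\alpha_T^{-4}\Psi'_T=\mathcal O(T^{4/3}\Psi'_T)$. With Lemma C.4, this proves (13).

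**Case (c).** The modified recursion has no lag. In each block,

$$
e_{t+1}=(1-q_t)e_t+n'_t+(N_{t+1}-N_t)(u_{t+1}),
$$

where $n'_t$ is (12) with $N_t$ in place of $N_{t+1}$, and all noise is evaluated on $\mathcal B_{t+1}$. Since $\mathcal B_{t+1}$ has the law of $\mathcal B_t$, both noise terms have conditional mean zero, and $n'_t$ obeys the same bound as $n_t$.

The proof of Lemma C.4 therefore applies to $e$ itself. The last term adds at most $C\alpha_T^{-2}\Psi''_T=\mathcal O(T^{2/3}\Psi''_T)$ to the bound on $\|e\|_T^2$. This proves (13). $\square$

## D Proof of the Lower Bounds

In both constructions, $\mathcal X$ is an interval, $F_t'(x)=x-\theta_t$ with $\theta_t\in\mathcal X$, and $\alpha_t\le1$. The point $x_t-\alpha_tF_t'(x_t)$ then lies in $\mathcal X$, so

$$
\text{BL-Reg}_T=\sum_{t=1}^T\mathbb E(x_t-\theta_t)^2. \tag{14}
$$

Moreover, $\Psi_T=\Psi'_T=\sum_{t=2}^T(\theta_t-\theta_{t-1})^2$.

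### D.1 Proof of Theorem 3.1

We first show that $x_t$ travels a total distance $\mathcal O(T^{1/3})$, whatever the sequence $(\theta_t)$. Here (3) reads

$$
d_{t+1}^x=x_{t+1}-\theta_{t+1}+(1-\eta_{t+1})(d_t^x-x_t+\theta_{t+1}).
$$

In terms of $m_t:=x_t-d_t^x$, the algorithm is

$$
m_{t+1}=(1-\eta_{t+1})m_t+\eta_{t+1}\theta_{t+1},\qquad x_{t+1}=\Pi_{\mathcal X}\big[(1-\alpha_t)x_t+\alpha_tm_t\big].
$$

Since $\eta_t\le1$ for all but finitely many $t$, the sequence $m_t$ is bounded uniformly in $(\theta_t)$. This remains true for any other fixed initial direction. Hence

$$
\sum_{t<T}|m_{t+1}-m_t|=\mathcal O\Big(\sum_{t<T}\eta_{t+1}\Big)=\mathcal O(T^{1/3}).
$$

Let $\bar m_t:=\Pi_{\mathcal X}[m_t]$. Projection onto an interval is monotone, so $x_{t+1}$ lies between $x_t$ and $\bar m_t$. Therefore

$$
|x_{t+1}-x_t|=|x_t-\bar m_t|-|x_{t+1}-\bar m_t|\le|x_t-\bar m_t|-|x_{t+1}-\bar m_{t+1}|+|m_{t+1}-m_t|.
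$$

Summing gives $\sum_{t<T}|x_{t+1}-x_t|=\mathcal O(T^{1/3})$.

Now let $\Theta_t:=\sum_{s\le t}\theta_s$. Summation by parts gives

$$
\sum_{t\le T}\theta_tx_t=\Theta_Tx_T-\sum_{t<T}\Theta_t(x_{t+1}-x_t).
$$

Expanding the square in (14), we obtain a constant $K$, independent of $T$ and $(\theta_t)$, such that

$$
\text{BL-Reg}_T\ge\sum_{t=1}^T\theta_t^2-KT^{1/3}\max_{t\le T}|\Theta_t|. \tag{15}
$$

Note also that $V_T\le2\sum_{t=2}^T|\theta_t-\theta_{t-1}|$.

**Part (a).** Let $\phi(s)$ be $\sin\sqrt s$ or $\cos(2\sqrt s)$. The sum $\sum_{s\le t}\phi(s)$ differs from $\int_0^t\phi$ by at most $\int_0^t|\phi'|\le2\sqrt t$. Substituting $s=r^2$ and integrating by parts shows that $\int_0^t\phi=\mathcal O(\sqrt t)$.

Hence $\max_{t\le T}|\Theta_t|=\mathcal O(\sqrt T)$ and $\sum_{t\le T}\theta_t^2=T/2+\mathcal O(\sqrt T)$. By (15), the regret is at least $T/2-\mathcal O(T^{5/6})$.

On the other hand, $|\theta_t-\theta_{t-1}|\le\sqrt t-\sqrt{t-1}\le1/\sqrt t$. Thus $V_T\le2\sqrt T$ and $\Psi_T\le\log T$, so $\Gamma_T=\mathcal O(T^{5/6})$.

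**Part (b).** Take $\theta_t=\sin(2\pi t/n)$ with $n=\lfloor T^{2/3}/(8K)\rfloor$. For large $T$ we have $|\Theta_t|\le n$ and $\sum_{t\le T}\theta_t^2\ge(T-n)/2$. By (15), the regret is at least $T/4$.

Since $|\theta_t-\theta_{t-1}|\le2\pi/n$, we have $V_T=\mathcal O(T^{1/3})$ and $\Psi_T=\Psi'_T=\mathcal O(T^{-1/3})$. Hence $\Gamma_T=\mathcal O(T^{2/3})$. $\square$

### D.2 Proof of Theorem 3.2

**The instances.** Put

$$
n:=\lfloor\sqrt{T/b}\rfloor\ge2,\qquad\rho:=(8nb)^{-1/2}\le\tfrac14,\qquad\mathcal X:=[-\rho,\rho].
$$

Let $f_t(x,y;\xi)=x^2/2-\xi x$, where $\xi_t\in\{-1,1\}$ has mean $\theta_t$. Split the first $n^2b\le T$ rounds into $nb$ blocks of length $n$. Given signs $s_1,\dots,s_{nb}$, set $\theta_t=s_i\rho\sin(\pi j/n)$ in round $j$ of block $i$. Set $\theta_t=0$ after the last block.

The assumptions hold with $\mu_g=\ell_{f,1}=\ell_{g,1}=M=\sigma=1$, $\ell_{f,0}=2$ and $\ell_{g,2}=0$. Each block contributes at most $2\rho$ to the total variation of $\theta$, in increments of at most $\pi\rho/n$. Therefore

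$$
V_T\le2\rho^2nb=\tfrac14,\qquad\Psi_T\le n^2b\,(\pi\rho/n)^2\le2/n.
$$

Since $n\ge\frac12\sqrt{T/b}\ge\frac12T^{1/3}$, we get $\Gamma_T\le7T^{1/3}$.

**The regret.** Draw the signs independently and uniformly. Condition on all signs except $s_i$, and on the algorithm's internal randomness. Let $P_+$ and $P_-$ be the laws of all the samples when $s_i=1$ and $s_i=-1$.

These laws differ only in the $nb$ samples of block $i$. A sample with mean $\pm\theta$ contributes $\theta\log\frac{1+\theta}{1-\theta}\le4\rho^2$ to their Kullback–Leibler divergence. Hence $\mathrm{KL}(P_+\|P_-)\le1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the measure $\min(P_+,P_-)$ has mass at least $1/2$.

For every $x$ we have $\frac12(x-\theta)^2+\frac12(x+\theta)^2\ge\theta^2$. Integrating against $\min(P_+,P_-)$ shows that $\mathbb E(x_t-\theta_t)^2\ge\theta_t^2/2$ in every round of block $i$, on average over $s_i$.

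Finally, $\sum_{j=1}^n\sin^2(\pi j/n)=n/2$. By (14), the regret averaged over the signs is at least

$$
nb\cdot\frac n2\cdot\frac{\rho^2}{2}=\frac n{32}\ge\frac1{64}\sqrt{T/b}.
$$

Some choice of signs attains at least this average. $\square$
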